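\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Highlighting Without a Codebook:\\ The Bandwidth Cost of Naive Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that highlights $k$ of $d$ features can encode information in its choice of features, but only for a \emph{sophisticated} decision-maker who knows the selection rule. A \emph{naive} decision-maker, who takes the features at face value, can be badly misled by the same policy. We determine how much bandwidth makes up for this difference. Let $B=k\log(ed/k)$. For every prior, every policy can be extended by $O(B/\varepsilon)$ features so that the naive agent predicts each $[0,1]$-valued feature as well as the sophisticated agent did, up to squared error $\varepsilon^2$. The same holds with an arbitrary $B$-bit summary as the benchmark. The rate is optimal: with $K\ge B$ highlighted features and $d$ large, the worst-case excess risk per feature is of order $(B/K)^2$. It rises to order $B/K$ if the policy must be free of selection bias, or if the agent has private information. For Gaussian features with any covariance, we obtain a multiplicative guarantee. For binary features and an explicitly given prior, a polynomial-time algorithm comes within $O(B^3/K^2)$ per feature of the sophisticated optimum.
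\end{abstract}

\section{Introduction}

An algorithm that supports a human decision can describe a case in its own words, or it can point to facts in the file. Pointing has the advantage that everything shown is true and can be checked. But the facts have been selected, and the reader may not account for the selection.

\citet{GS} formalize this problem as \emph{feature highlighting}. An algorithm sees $d$ features and reveals at most $k$ of them. A sophisticated agent conditions on the selection rule, while a naive agent conditions only on the revealed values. They show that optimizing for either agent can be arbitrarily costly for the other, and that optimizing for the sophisticated agent is NP-hard. They therefore call for policies that are competitive for both. The guarantees they prove for such policies require independent or weakly dependent features, and do not compare with the sophisticated optimum. It remains open how much is given up, in general, by designing for a naive reader.

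We answer this question in units of bandwidth. The choice of $k$ out of $d$ features carries at most $B=k\log(ed/k)$ nats. We show that $O(B/\varepsilon)$ further features, chosen case by case, make this information available to a naive agent up to error $\varepsilon$. Under the extended policy, the two agents nearly agree about every feature, and both do nearly as well as the sophisticated agent did before. We make no assumption on the prior. The same construction replaces any $B$-bit message, such as a score or a generated summary, by $O(B/\varepsilon)$ verifiable facts, however large $d$ is.

We then show that this rate is optimal and identify its source. Policies without selection bias, which include all fixed feature sets, need order $B/\varepsilon^2$ features in the worst case. The best policy for an agent who neglects selection thus uses selection deliberately, and gains quadratically from doing so. This requires knowing what the agent believes. With private information, the worst-case requirement returns to $B/\varepsilon^2$.

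Finally, the designer does not need to solve the sophisticated problem in order to compete with it. We give a polynomial-time algorithm that needs $O(B^{3/2}/\varepsilon)$ features. Its dependence on $\varepsilon$ is optimal, while the extra factor $\sqrt B$ is a gap that we do not close.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:convert} converts sophisticated policies into naive ones. Section~\ref{sec:rates} establishes the optimal rates, and Section~\ref{sec:comp} turns to computation. Section~\ref{sec:ext} covers extensions, and Section~\ref{sec:concl} concludes. Full proofs are in the appendix.

\section{Related Literature}\label{sec:lit}

Our question comes from human--algorithm interaction. Our tools come from complexity theory, combinatorics, and clustering.

\subsection{Human--AI Decision Making}

We work in the model of \citet{GS}. Naive updating is a form of selection neglect, which \citet{Enke} documents experimentally. \citet{Noti} and \citet{Guan} choose features for a human who learns over time, the latter with correlated features. Their selection does not respond to the values of the current case. \citet{IL} show that case-specific selection has vanishing value when the outcome is an unstructured random function of many covariates. Our positive results concern targets with structure, and some structure is necessary (Example~\ref{ex:limits}).

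\subsection{Information Design and Selective Disclosure}

Persuasion with few messages is studied by \citet{AT}, and communication through a selected data point by \citet{Hagh}. We compare these two kinds of constraint under aligned preferences. As in \citet{BK}, a simple design with additional resources competes with an optimal design without them. In machine teaching, \citet{Ma} show that selecting a subsample can speed up particular learners. Our rates hold for a Bayesian reader with any prior.

\subsection{Conditioning on Few Coordinates}

The upper bounds of order $B/K$ below use the standard pinning argument of \citet{Mont} and \citet{RT}. The faster rate uses decompositions into dense distributions \citep{GLMWZ,GPW}. \citet{CDGS} used these to improve the presampling bound of \citet{Unruh} quadratically for uniformly random oracles. \citet[Observation 7 and Lemma 10]{KZ} give such a decomposition relative to an arbitrary finite set family. Our Lemma~\ref{lem:dense} adapts their procedure to general probability spaces and to a hard bandwidth limit, and we do not claim its idea as new. Our contributions are its translation into guarantees for naive agents, the matching lower bounds, the Gaussian theorem, and the algorithm.

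The algorithm draws on sampled centroids \citep{Inaba}, greedy bicriteria clustering \citep{HT}, medians of means \citep{AMS}, and variance-weighted sampling \citep{FKV}. A clustering scheme such as that of \citet{MMSW} cannot be used directly, since its running time is exponential in the inverse accuracy.

\section{A Model of Highlighting with Additional Bandwidth}\label{sec:model}

An instance is a vector $X=(X_1,\dots,X_d)\sim\P$ whose coordinates take values in standard Borel spaces. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

\paragraph{Policies and beliefs.}
A policy with bandwidth $k$ is a measurable map $\sigma$ from instances to sets $I\subseteq[d]$ with $|I|\le k$. The agent sees $I=\sigma(X)$ and $X_I$. The sophisticated and naive posteriors are
\[
\widehat\P^S=\P(\cdot\mid X_I,\ \sigma(X)=I),\qquad \widehat\P^N=\P(\cdot\mid X_I).
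\]

\paragraph{Risk.}
An agent of type $\tau\in\{S,N\}$ takes a Bayes action for a loss $\ell(a,x)$ under $\widehat\P^\tau$. We assume that such actions exist and are chosen measurably. The true expected loss is $R^\tau(\sigma)$, and $R^\tau_*(k)$ is its infimum over policies with bandwidth $k$. The leading case is the \emph{recovery loss} $\|a-x\|^2$.

\paragraph{Reports.}
Our benchmark is more general than highlighting. An \emph{$(M,k)$-report} $\phi$ consists of an arbitrary message $\phi(X)\in[M]$, together with the values of at most $k$ features whose indices are determined by the message. We write $R^S(\phi)$ for the risk of an agent who conditions on it correctly. A summary with $M$ possible values is an $(M,0)$-report. A policy with bandwidth $1\le k\le d$ is an $(M,k)$-report with
\[
\log M\le B:=k\log(ed/k).
\]

\paragraph{Local functions.}
A function $f$ of the instance is \emph{$r$-local} if both $f$ and $1-f$ are finite sums of nonnegative measurable functions of at most $r$ features each. A $[0,1]$-valued feature is $1$-local. A decision tree of depth $r$ with leaf values in $[0,1]$ is $r$-local. Convex combinations preserve locality, so normalized linear scores and random forests are local even when they involve all $d$ features.

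\section{Converting Sophisticated Policies into Naive Ones}\label{sec:convert}

Our first result turns any report into a policy that can be read at face value. One policy serves all local targets and losses at once.

\begin{theorem}[Bandwidth replaces sophistication]\label{thm:main}
Fix a prior, an $(M,k)$-report $\phi$, and an integer $m\ge1$. Let $\varepsilon=(\log M+2)/m$. There is a deterministic policy $\sigma'$ that shows the features of the report and at most $m$ others, such that for every $r$:
\begin{enumerate}[label=(\roman*)]
\item For every $r$-local target $y$ and loss $(a-y(x))^2$, we have $R^N(\sigma')\le R^S(\phi)+(r\varepsilon)^2$.
\item If $\ell(a,\cdot)$ is $r$-local for every action $a$, then $R^N(\sigma')\le R^S(\phi)+2r\varepsilon$.
\item Under $\sigma'$, the two agents' expectations of all $r$-local functions differ by at most $r\bar\eta$, where $\bar\eta$ is a function of the signal with $\E\bar\eta\le\varepsilon$.
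\end{enumerate}
In particular, for recovery of $X\in[0,1]^d$ and every $K>k$,
\begin{equation}\label{eq:main}
R^N_*(K)\le R^S_*(k)+d\left(\frac{B+2}{K-k}\right)^2 .
\end{equation}
\end{theorem}

Since $R^S(\sigma')\le R^N(\sigma')$, these bounds hold whichever agent reads the highlights.

\begin{proof}[Proof sketch]
Consider the set $R$ of instances that share a message. Suppose that knowing $R$ would change the naive belief about some feature by more than $\eta$. Then some value of this feature is more than $e^\eta$ times as likely given $R$. Showing the feature when it takes this value multiplies the naive probability of $R$ by more than $e^\eta$. That probability starts around $1/M$, so this can happen only about $(\log M)/\eta$ times. Afterwards, knowing $R$ no longer matters. We assign the accumulated features to the instances of $R$ that match them, remove these instances, and start again.
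\end{proof}

For general priors, both locality and the additive form of the error are needed.

\begin{example}[Limits of conversion]\label{ex:limits}
Let $d\ge2$ and $K<d$. If $X$ is uniform on $\{0,1\}^d$ and the target is its parity, then $R^S_*(1)=0$ while $R^N_*(K)=1/4$. If $X$ is uniform on the zero vector and the $d$ unit vectors, then under recovery loss $R^S_*(1)=0$ while $R^N_*(K)>0$.
\end{example}

For Gaussian features, \citet{GS} find numerically that good sophisticated policies are intricate even in two dimensions. Here the guarantee can be made multiplicative.

\begin{theorem}[Gaussian features]\label{thm:gauss}
Let $X$ be Gaussian with any covariance matrix, and consider recovery loss. For $\varepsilon\in(0,1]$ and $K\ge10B/\varepsilon$,
\[
R^N_*(K)\le\bigl(1+C\varepsilon^2\log(e+1/\varepsilon)\bigr)R^S_*(k).
\]
\end{theorem}

\section{Optimal Rates and the Value of Selection}\label{sec:rates}

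We now show that \eqref{eq:main} has the right order, and compare it with two natural variants. For binary features and recovery loss, define
\[
\Delta=\sup_{\P}\ \bigl(R^N_*(K)-R^S_*(k)\bigr).
\]
Call a policy \emph{ignorable} if, for each $I$, the probability of selecting $I$ given $X$ depends only on $X_I$. These are the policies without selection bias, under which the two posteriors coincide. They include fixed sets, as well as rules that choose each feature from the values already shown. Let $\Delta^{\rm ign}$ be the same supremum when the policy with bandwidth $K$ must be ignorable.

Next, suppose that both agents also condition on a private signal $H$. The designer knows the joint law of $(X,H)$ but sees only $X$. Let $\Delta^{\rm priv}$ be the corresponding supremum over joint laws, with unrestricted policies.

\begin{theorem}[Worst-case cost of naive updating]\label{thm:rates}
Let $1\le k\le K\le d$ and $\rho=\min\{1,B/K\}$. If $d\ge CK^3/k^2$, then, up to absolute constant factors,
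\[
\Delta\asymp d\rho^2,\qquad \Delta^{\rm ign}\asymp d\rho,\qquad \Delta^{\rm priv}\asymp d\rho .
\]
The upper bounds hold for all $d$. The lower bounds also hold for randomized policies.
\end{theorem}

In the worst case, an excess risk of $\varepsilon^2$ per feature therefore takes $\Theta(B/\varepsilon)$ highlighted features, and the factor $\log(ed/k)$ in $B$ cannot be removed. Without selection bias it takes $\Theta(B/\varepsilon^2)$.

The reason for the difference is simple. A feature shown regardless of its value provides evidence of order $\varepsilon^2$ about a bias of size $\varepsilon$. A feature shown only when it points the right way provides evidence of order $\varepsilon$. With private information, the designer may not know which way the agent's belief needs to move, and this advantage disappears.

\section{Computational Complexity}\label{sec:comp}

Following \citet{GS}, we let the prior be given as a list of $n$ instances and their probabilities. We consider recovery loss and rational instances in $[0,1]^d$.

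\subsection{Converting a Given Report}

A \emph{pattern} is an event $z=\{X_J=v\}$ of positive probability. Algorithm~\ref{alg:convert} runs in polynomial time and attains Theorem~\ref{thm:main} for $r=1$, which suffices for recovery. For a report, the classes $E_j$ are the sets $\{\phi=j\}$, the features of the report are $J_j$, and each $Z_j$ is the whole space. Smaller sets $Z_j$ are used in the appendix.

\begin{algorithm}[h]
\caption{Conversion for a naive agent}\label{alg:convert}
\DontPrintSemicolon
\KwIn{prior $\P$; classes $E_j$; index sets $J_j$; events $Z_j\supseteq E_j$ determined by $X_{J_j}$; budget $m$}
\For{each class $j$}{
$R\gets E_j$\;
\While{$R\ne\emptyset$}{
$\eta\gets\frac1m\log(\P(Z_j)/\P(R))$\;
$z\gets$ a pattern on $J_j$ that maximizes $\P(R\mid z)$\;
\lWhile{some $z'$ extends $z$ by one feature and $\P(R\mid z')>e^\eta\P(R\mid z)$}{$z\gets z'$}
highlight the features of $z$ at every $x\in R\cap z$, and set $R\gets R\setminus z$\;
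}}
\end{algorithm}

\subsection{Competing with the Unknown Optimum}

The optimal report is not available as an input, and enumerating highlight sets is polynomial only for constant $K$. The deviation, marginal, and greedy heuristics of \citet{GS} do not fill this gap. They rank features by distance from the mean, or by the loss reduction from revealing a single feature.

\begin{example}[One-step rules can miss a constant share of the variance]
Let $N=2^q-1$ and $d=2N$. The first $N$ features are the nonempty parities of $q$ fair bits. The others are independent $\mathrm{Bern}(1/4)$. A single index can encode the $q$ bits, so $R^S_*(1)\le3N/16$.

The parities are pairwise independent. Each has deviation $1/2$, and revealing the first one gains $1/4$. A one in the second block has deviation $3/4$ and gains $9/16$. For $K\le N/8$, all three heuristics therefore reveal only ones from the second block, with probability $1-o(1)$. Their naive risk exceeds $R^S_*(1)$ by at least $N/4-9K/16-o(N)=\Omega(d)$.
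\end{example}

Let $D(M)$ be the least recovery risk of an $(M,0)$-report. This is the optimal cost of clustering the prior around $M$ means.

\begin{theorem}[A quadratic rate in polynomial time]\label{thm:alg}
Given $\P$, $M$, and $1\le K\le d$, a randomized polynomial-time algorithm returns, with probability at least $2/3$, a policy $\sigma$ with bandwidth $K$ and
\[
R^N(\sigma)\le D(M)+\frac{Cd\log^3(2Md)}{K^2}.
\]
For binary features and any $k$, it thus attains $R^N(\sigma)\le R^S_*(k)+CdB^3/K^2$. The degree of the polynomial does not depend on $M$, $k$, or $K$.
\end{theorem}

This is consistent with the hardness theorem of \citet{GS}, which concerns exact optimization of general losses without additional bandwidth.

\begin{proof}[Proof sketch]
Converting the report that names the instance gives risk about $d(\log n/K)^2$. So we are done unless $D(M)$ is smaller than this. In that case it suffices to approximate $D(M)$ with relative error about $1/t^2$, where $t\approx\log n/\log(Md)$. Polynomial time allows us to guess $t$ points of a cluster, but their mean has relative error $1/t$. We gain the second factor of $t$ from highlighting. Sampling noise distorts distances only along directions of large variance, and along these directions $t$ highlighted features remove enough variance to pay for the distortion.
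\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Partial Sophistication}

Suppose that the agent's posterior is a mixture of $\widehat\P^S$ and $\widehat\P^N$ with a fixed, unknown weight. Under squared loss, convexity bounds the risk by $\max\{R^S,R^N\}=R^N$. All our upper bounds for squared loss therefore apply to this agent.

\subsection{Unknown Private Information}

The upper bound on $\Delta^{\rm priv}$ is attained by showing $K$ uniformly random features. This policy depends neither on the prior nor on the private signal. By Theorem~\ref{thm:rates}, its worst-case order cannot be improved even by a designer who knows their joint law. This gives a robustness guarantee for the naive agent, whom the minimax result of \citet{GS} does not cover.

\subsection{Wrong Beliefs}

Suppose that the naive agent updates from a known prior $\widetilde\P$ with $\P\le e^\beta\widetilde\P$. Parts (i) and (ii) of Theorem~\ref{thm:main} then hold with $\varepsilon=(\log M+\beta+2)/m$, against a benchmark agent who has the correct prior. A wrong prior thus costs no more than a longer message. The proof follows that of Theorem~\ref{thm:main} in the appendix.

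\section{Conclusion}\label{sec:concl}

For recovering features and predicting local targets, the advantage of a reader who understands the algorithm can be offset by bandwidth, under any prior. The same is true of the advantage of a free-form summary over verifiable facts. We have determined the worst-case rate of this exchange in high dimension, and shown that it is quadratically better when the designer can use selection. Two computational questions remain open: whether $B^3$ can be replaced by $B^2$ in Theorem~\ref{thm:alg}, and whether the quadratic rate can be attained efficiently when the prior is available only through conditional expectations.

\appendix
\section*{Proofs}

An \emph{anchored partition} is a finite measurable partition $(E_j)$ of the instances, together with index sets $J_j$ and events $Z_j\supseteq E_j$ determined by $X_{J_j}$. Its \emph{order} is $\max_j|J_j|$ and its \emph{weight} is $W=\sum_j\P(Z_j)\ge1$. An $(M,k)$-report gives an anchored partition of order at most $k$ and weight at most $M$.

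\begin{lemma}[Dense refinement]\label{lem:dense}
For every integer $m\ge1$, an anchored partition can be refined, up to a null set, into countably many cells with the following properties. Each cell $T\subseteq E_j$ has an index set $I_T\supseteq J_j$ with $|I_T|\le|J_j|+m$, and a number $\eta_T\ge0$, such that:
\begin{enumerate}[label=(\alph*)]
\item Almost surely on $T$, for all $J\subseteq[d]$,
\[
\P(X_J\in\cdot\mid X_{I_T},T)\le e^{\eta_T|J|}\,\P(X_J\in\cdot\mid X_{I_T}).
\]
\item The value $\eta$ of $\eta_T$ at the cell containing $X$ satisfies $\E\eta^2\le(\log W+2)^2/m^2$.
\end{enumerate}
For finite support, Algorithm~\ref{alg:convert} finds such cells, with (a) restricted to $|J|\le1$.
\end{lemma}

\begin{proof}
Fix $j$ and let $R\subseteq E_j$ be the part not yet assigned, with $\P(R)>0$. Define $\eta\ge0$ by $e^{-\eta m}=\P(R)/\P(Z_j)$. If $\eta=0$, take $T=R$ and $I_T=J_j$. Then $T=Z_j$ almost surely, and (a) is immediate.

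Otherwise let $s_I=\operatorname{ess\,sup}\P(R\mid X_I)$. Among sets $I\supseteq J_j$, choose a largest one that maximizes $s_Ie^{-\eta|I|}$. The function $\P(R\mid X_{J_j})$ vanishes outside $Z_j$ and has mean $\P(R)$, so $s_{J_j}\ge e^{-\eta m}$. Since $s_I\le1$, it follows that $|I|\le|J_j|+m$.

Let $s'=\max_{I'\supsetneq I}s_{I'}e^{-\eta|I'\setminus I|}$, with $s'=0$ if $I=[d]$. The choice of $I$ gives $s'<s_I$. Hence $U=\{\P(R\mid X_I)>s'\}$ and $T=R\cap U$ have positive probability. As $U$ is determined by $X_I$, for every $J$,
\[
\P(T\mid X_{I\cup J})=\one_U\P(R\mid X_{I\cup J})\le e^{\eta|J|}\one_U\P(R\mid X_I)=e^{\eta|J|}\P(T\mid X_I).
\]
For $g\ge0$ this gives $\E[g(X_J)\one_T\mid X_I]\le e^{\eta|J|}\P(T\mid X_I)\,\E[g(X_J)\mid X_I]$. Divide by $\P(T\mid X_I)$ and let $g$ range over the indicators of a countable generating algebra. This proves (a) with $I_T=I$ and $\eta_T=\eta$.

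Remove $T$ from $R$ and repeat, by transfinite recursion, intersecting the remainders at limit stages. The cells are disjoint and have positive probability. The remainder is therefore null after countably many steps.

For $u\ge0$, all cells of $E_j$ with $m\eta_T>u$ lie in the first remainder whose probability is below $e^{-u}\P(Z_j)$. Summing over $j$ gives $\P(m\eta>u)\le We^{-u}$. So $m\eta$ is stochastically dominated by $\log W$ plus a unit exponential variable. Thus $\E(m\eta)^2\le(\log W+1)^2+1$, which proves (b).

In Algorithm~\ref{alg:convert}, $\P(R\mid z)$ starts at $e^{-\eta m}$ or more and grows by a factor exceeding $e^\eta$ with each extension. There are thus at most $m$ extensions. The stopping condition gives (a) for $T=R\cap z$ and $|J|\le1$, and (b) follows as before. Each pass removes at least one instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:dense} to the report, and set $\sigma'=I_T$ on each cell $T$. On the remaining null set, show only the features of the report. Then $\E\eta^2\le\varepsilon^2$ and $\E\eta\le\varepsilon$.

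Let $\mathcal G$ be generated by the cell of $X$ and the highlighted values. Write $Qf=\E[f\mid\mathcal G]$, and write $Nf$ for the naive posterior expectation. The report and the naive posterior are both $\mathcal G$-measurable.

If $f$ is $r$-local, applying (a) term by term gives $Nf\ge e^{-r\eta}Qf$. Hence $Qf-Nf\le1-e^{-r\eta}\le r\eta$. The same argument applies to $1-f$. So almost surely, for all $r$-local $f$,
\begin{equation}\label{eq:close}
|Qf-Nf|\le r\eta .
\end{equation}

For (i), orthogonality gives
\[
\E(y-Ny)^2=\E(y-Qy)^2+\E(Qy-Ny)^2\le R^S(\phi)+r^2\varepsilon^2.
\]
For (ii), let $a$ be the naive action and $a^*$ the Bayes action for the report. By \eqref{eq:close},
\[
Q\ell(a,\cdot)\le N\ell(a,\cdot)+r\eta\le N\ell(a^*,\cdot)+r\eta\le Q\ell(a^*,\cdot)+2r\eta,
\]
and we take expectations. For (iii), the sophisticated posterior is the mixture of the posteriors $Q$ over the cells compatible with the signal. Take $\bar\eta$ to be the conditional mean of $\eta$ given the signal. Summing (i) over the features proves \eqref{eq:main}.

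For a wrong prior, repeat the proof of Lemma~\ref{lem:dense} under $\widetilde\P$. Replace $\P(R\mid X_I)$ by $e^{-\beta}\widetilde\E[\one_R\,\mathrm d\P/\mathrm d\widetilde\P\mid X_I]\in[0,1]$, and define $\eta$ by $e^{-\eta m}=e^{-\beta}\P(R)$. This gives (a) with $\widetilde\P$ on the right-hand side, and $\P(m\eta>\beta+u)\le Me^{-u}$. The proofs of (i) and (ii) are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $G$ be the standard Normal law, and let $Q\le e^\eta G$ be a probability measure with mean $\mu$. We first show that
\begin{equation}\label{eq:normal}
\Var(Q)\ge\tfrac12e^{-2\eta},\qquad \mu^2\le8\psi(\eta),\qquad\text{where }\psi(\eta)=\eta^2\log(e+1/\eta),\ \psi(0)=0.
\end{equation}
A density bounded by $b$ has variance at least $1/(12b^2)$. Taking $b=e^\eta/\sqrt{2\pi}$ gives the first bound.

By Jensen's inequality for the moment generating function, a probability measure bounded by $G/\alpha$ has squared mean at most $2\log(1/\alpha)$. So $\mu^2\le2\eta$, which suffices for $\eta\ge1$ and for $\eta=0$. For $0<\eta<1$, write $G=e^{-\eta}Q+(1-e^{-\eta})Q'$ and apply the same fact to $Q'$. This gives
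\[
\mu^2\le2(e^\eta-1)^2\log\frac1{1-e^{-\eta}}\le8\eta^2\log(1+1/\eta).
\]

Now fix a policy $\sigma$ with bandwidth $k$, and let $v(I)=\sum_i\Var(X_i\mid X_I)$. For Gaussian $X$, this quantity is nonrandom and decreasing in $I$. Apply Lemma~\ref{lem:dense} to the classes $\{\sigma=J\}$ with $m=\lceil B+2\rceil$, so that $\E\eta\le1$. The cell and its highlighted values determine the signal of $\sigma$. By \eqref{eq:normal} and Jensen's inequality,
\[
R^S(\sigma)\ge\tfrac12\E[e^{-2\eta}v(I_T)]\ge\tfrac12e^{-2}v(F),
\]
where $F$ minimizes $v$ among sets of size at most $k+\lceil B+2\rceil$.

Apply the lemma again to the same classes, now with index sets $J\cup F$ and $m=\lceil(B+2)/\varepsilon\rceil$. Since $1\le k\le B$, the resulting policy $\sigma'$ has bandwidth at most $10B/\varepsilon$. Orthogonality and \eqref{eq:normal} give
\[
R^N(\sigma')\le R^S(\sigma)+8v(F)\,\E\psi(\eta).
\]
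The function $\psi$ is increasing and $\psi(\eta)/\eta^2$ is decreasing, so $\psi(\eta)\le(\eta^2+\varepsilon^2)\log(e+1/\varepsilon)$. The claim follows from $\E\eta^2\le\varepsilon^2$ and $v(F)\le2e^2R^S(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\textbf{Upper bounds.} All gaps are at most $d$. The bound on $\Delta$ follows from \eqref{eq:main} if $K\ge2k$, and from $\rho\ge1/2$ otherwise.

With binary features, the signal $\Phi$ of a policy with bandwidth $k$ has at most $e^{2B}$ values. Draw $i_1,\dots,i_K$ independently and uniformly from $[d]$. Let $\mathcal G_t$ contain $H$, the first $t$ indices, and their features. The chain rule for mutual information gives
\[
\sum_{t=0}^{K-1}\frac1d\sum_i\mathrm I(\Phi;X_i\mid\mathcal G_t)\le2B.
\]
By Pinsker's inequality, some $t<K$ has $\E\|\E[X\mid\Phi,\mathcal G_t]-\E[X\mid\mathcal G_t]\|^2\le dB/K$. By orthogonality, the risk given $\mathcal G_t$, and hence given $\mathcal G_K$, exceeds the risk given $(\Phi,H)$ by at most $dB/K$. Some realization of the indices does at least as well. This bounds $\Delta^{\rm priv}$ and, with $H$ constant, $\Delta^{\rm ign}$.

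\medskip\noindent\textbf{A common construction for the lower bounds.}
Let
\[
L=\min\bigl\{K,\ \lfloor k\log_3(\lfloor d/2\rfloor/k)\rfloor\bigr\}.
\]
Since $d/k$ is large, $k\le L\le K$ and $L/K\ge c\rho$. Form $L$ groups of $N=\lfloor d/(2L)\rfloor\ge d/(4L)$ features, and set all other features to zero. The groups are independent. Given a parameter $\theta_g$ with at most three possible values, the features of group $g$ are independent $\mathrm{Bern}(\theta_g)$.

Let $\bar X_g$ be the group mean, so that $N\,\E(\bar X_g-\theta_g)^2\le1/4$. Predicting a constant $a$ on the group costs $N\bar X_g(1-\bar X_g)+N(\bar X_g-a)^2$. Put $R_0=\sum_g\E[N\bar X_g(1-\bar X_g)]$.

There are at least $3^L$ ways to highlight $k$ of the constant features. A policy can therefore tell a sophisticated agent which parameter value is closest to $\bar X_g$, for every $g$. Thus $R^S_*(k)\le R_0+L/4$.

Now take any policy with bandwidth $K$. Suppose that it shows $K_g$ features of group $g$, of which $a_g$ are ones. The naive agent predicts the others by the naive posterior mean $\widehat\theta_g$ of $\theta_g$. Using this prediction on the shown features too would add at most $K$ to the loss. Also, $(\bar X_g-\widehat\theta_g)^2\ge\frac12(\widehat\theta_g-\theta_g)^2-(\bar X_g-\theta_g)^2$. Hence
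\begin{equation}\label{eq:gap}
R^N-R^S_*(k)\ge\frac{d\,\mathcal E}{8}-2K,\qquad \mathcal E:=\frac1L\sum_g\E(\widehat\theta_g-\theta_g)^2 .
\end{equation}
We show that $\mathcal E\ge c(L/K)^2$ in the first case and $\mathcal E\ge cL/K$ in the other two. The term $2K$ is then absorbed, because $d\ge CK^3/L^2$.

\medskip\noindent\textbf{Unrestricted policies.}
Let $\theta_g$ be uniform on $\{0,p\}$, with $p=L/(8K)$. If $\theta_g=0$, only zeros can be shown, so
\[
\widehat\theta_g^{\,2}=\left(\frac{p(1-p)^{K_g}}{1+(1-p)^{K_g}}\right)^2\ge\frac{p^2}4(1-2pK_g).
\]
On average $L/2$ groups have $\theta_g=0$, and $\sum_gK_g\le K$. Therefore $\mathcal E\ge\frac{p^2}4(\frac12-2pK/L)=p^2/16$.

\medskip\noindent\textbf{Ignorable policies.}
Let $\theta_g$ be uniform on $\{\frac12\pm\delta\}$, with $\delta^2=L/(32K)$. The prior has full support on the groups. For every $\theta\in(0,1)^L$, an ignorable policy therefore produces the signal $(I,x_I)$ with probability
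\[
w(I,x_I)\prod_g\theta_g^{a_g}(1-\theta_g)^{K_g-a_g},
\]
where $w$ does not depend on $\theta$. These probabilities sum to one. Differentiating the sum gives $\E_\theta a_g=\theta_g\E_\theta K_g$.

Let $\theta,\theta'\in\{\frac12\pm\delta\}^L$ differ only in coordinate $g$. The Kullback--Leibler divergence between their signal laws is then
\[
\E_\theta K_g\cdot2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2\,\E_\theta K_g.
\]
Their total variation distance $\mathrm{TV}$ is at most $(8\delta^2\E_\theta K_g)^{1/2}$. Any estimator of the $g$th coordinate has mean squared error at least $\delta^2(1-\mathrm{TV})$ on average over $\theta$ and $\theta'$. Averaging over $\theta$ and $g$, and using concavity,
\[
\mathcal E\ge\delta^2\bigl(1-\sqrt{8\delta^2K/L}\bigr)=\delta^2/2.
\]

\medskip\noindent\textbf{Private information.}
Keep the same $\delta$. The agent sees independent fair signs $H_g$. Given $H_g$, let $\theta_g$ be uniform on $\{\frac12,\frac12+\delta H_g\}$. The naive likelihood ratios for the two signs are $\Lambda_\pm=(1\pm2\delta)^{a_g}(1\mp2\delta)^{K_g-a_g}$. They satisfy
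\[
|\widehat\theta_g-\tfrac12|=\frac{\delta\Lambda_{H_g}}{1+\Lambda_{H_g}}\ge\frac\delta2\min\{1,\Lambda_{H_g}\},\qquad
\max_\pm\Lambda_\pm^2\ge\Lambda_+\Lambda_-\ge1-4\delta^2K_g.
\]
On $\{\theta_g=\frac12\}$, the sign $H_g$ remains fair given $\theta$, $X$, and the selection. The conditional squared error on this event is therefore at least $\frac{\delta^2}8(1-4\delta^2K_g)$. Thus $\mathcal E\ge\frac{\delta^2}8(\frac12-4\delta^2K/L)\ge\delta^2/32$.
\end{proof}

The \emph{variance} of a partition $(E_j)$ is $\sum_j\P(E_j)\tr\operatorname{Cov}(X\mid E_j)$. The next lemma is the main step toward Theorem~\ref{thm:alg}.

\begin{lemma}[Anchored clustering]\label{lem:cluster}
Let $\P$ be an explicit prior on $[0,1]^d$, let $t\ge1$ be an integer, and let $\lambda=\log(Md)+8$. In time $e^{O(t\lambda)}$ times a polynomial in the input length, one can find, with probability at least $2/3$, an anchored partition of order at most $2t$, weight at most $3Md^4$, and variance at most
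\[
(1+C\lambda/t^2)D(M)+2/d.
\]
\end{lemma}

\begin{proof}
Set $\pi=1/(Md^2)$, $\theta=\pi/(2d)$, $\delta=\theta/6$, and $s=\lfloor t/\lambda\rfloor$. If $s\ge1$, set $\gamma=1/(ts)\le\min\{1,2\lambda/t^2\}$. Let $q=O(\lambda)$ be an odd integer with $2e^{-q/8}\le\theta/(6d)$.

\medskip\noindent\textbf{Step 1: the algorithm.}
A \emph{center} is a pair $(z,a)$ of a pattern and a point of $[0,1]^d$. It has weight $\P(z)$ and serves each $x\in z$ at cost $\|x-a\|^2$. Start with the center $0$ on the whole space. Let $h(x)\le d$ be the least cost at which $x$ is currently served. Assigning each instance to its best center gives an anchored partition. Its variance is at most $\E h$, and its weight is at most the total weight of the centers.

At a pattern $z$ with at most $t$ features, we try two kinds of random moves.
\begin{enumerate}
\item Draw $t$ points from $\P(\cdot\mid z)$ and add the center $(z,a)$, where $a$ is their mean.
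\item (Only if $s\ge1$.) Draw $2q$ batches of $s$ points from $\P(\cdot\mid z)$, with means $a_1,b_1,\dots,a_q,b_q$. Draw $y$ uniformly from $\delta\mathbb Z\cap[0,7d]$. Put
\[
g(x)=(1+\gamma)\Bigl(y+\operatorname*{median}_{j\le q}\,\langle x-a_j,x-b_j\rangle\Bigr),\qquad E=\{x\in z:h(x)>g(x)\}.
\]
If $E$ is nonempty, draw $t$ indices independently with probabilities proportional to $\Var(X_i\mid E)$, and call their set $S$. Take $S=\emptyset$ if all these variances vanish. For each value $v$ of $X_S$ on $E$, add the center $(z\cap\{X_S=v\},\ \E[X\mid E,X_S=v])$.
\end{enumerate}
A move is accepted if it lowers $\E[h\mid z]$ by at least $\theta$. It then adds weight at most $\P(z)$ and lowers $\E h$ by at least $\theta\P(z)$. So the total weight never exceeds $1+d/\theta\le3Md^4$. There are at most $n(d+1)^t$ patterns $z$, and at most $d/\theta$ moves are accepted at each.

\medskip\noindent\textbf{Step 2: when moves succeed.}
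Let $G\subseteq z$ satisfy $\P(G\mid z)\ge\pi$. Write $\mu$ and $\Sigma$ for the mean and covariance of $X$ given $G$. Let $V=\tr\Sigma$ and $F=(\tr\Sigma^2)^{1/2}$. We claim that a move at $z$ is accepted with probability at least $e^{-O(t\lambda)}$ if either of the following fails:
\begin{align}
\E[h\mid G]&\le(1+2/t)V+1/d,\label{eq:one}\\
\E[h\mid G]&\le(1+\gamma)(V+13F/\sqrt s)+1/d\qquad(\text{if }s\ge1).\label{eq:two}
\end{align}
Each move draws $O(t)$ points. All of them lie in $G$ with probability at least $e^{-O(t\lambda)}$, and we condition on this event.

Suppose that \eqref{eq:one} fails. By Markov's inequality, the first move has $\|a-\mu\|^2\le2V/t$ with probability at least $1/2$. It then lowers $\E[h\mid z]$ by at least $\pi/d\ge\theta$.

Suppose that \eqref{eq:two} fails. Let $\kappa=F/\sqrt s$ and $A=\Sigma/(F\sqrt s)$, with $A=0$ if $F=0$. Then
\[
0\preceq A\preceq\mathrm{Id},\qquad \tr A^2\le1/s,\qquad \Sigma/s=\kappa A,\qquad \tr(A\Sigma)=\kappa.
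\]
Write $w=x-\mu$, and define
\[
u(x)=(1+\gamma)\|w\|^2-w^\top Aw,\qquad
\bar g(x)=(1+\gamma)\bigl(\|w\|^2+\tfrac12w^\top Aw+12\kappa+\delta\bigr).
\]

\emph{The threshold $g$ is usually between $u$ and $\bar g$.}
For fixed $x$, each $\langle x-a_j,x-b_j\rangle$ has mean $\|w\|^2$ and variance
\[
2w^\top\Sigma w/s+F^2/s^2\le2\kappa\,w^\top Aw+\kappa^2.
\]
Twice its standard deviation is therefore at most $\frac12w^\top Aw+6\kappa$. Call $x$ \emph{good} if the median is within this distance of $\|w\|^2$. By Chebyshev's and Hoeffding's inequalities, each $x$ is bad with probability at most $e^{-q/8}$. So with probability at least $1/2$, we have $\P(\text{bad}\mid z)\le\theta/(6d)$. Independently, $y\in[6\kappa,6\kappa+\delta]$ with probability at least $e^{-O(\lambda)}$. Condition on both events. Since $\gamma\le1$, every good $x$ satisfies $u(x)\le g(x)\le\bar g(x)$.

\emph{The new centers serve $E$ at expected average cost at most $\E[u\mid E]$.}
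Fix $E$. Let $w'=X-\E[X\mid E]$, and let $\Sigma'$ be its covariance given $E$. The assertion is trivial if $\Sigma'=0$. Otherwise let $p_i=\Sigma'_{ii}/\tr\Sigma'$. For the sampled indices, put $Y=\frac1t\sum_{l\le t}e_{i_l}w'_{i_l}/p_{i_l}$. This vector is computed from $X_S$, and its mean over the indices is $w'$. The conditional mean given $X_S$ predicts $w'$ at least as well as $AY$ does. Averaging over the indices and over $X$ given $E$,
\begin{align*}
\E\|w'-AY\|^2&\le\tr\bigl((\mathrm{Id}-A)^2\Sigma'\bigr)+\tfrac1t\tr A^2\,\tr\Sigma'\\
&\le\tr\bigl(((1+\gamma)\mathrm{Id}-A)\Sigma'\bigr)\le\E[u\mid E].
\end{align*}
The last step holds because a positive semidefinite quadratic form has the smallest expectation when centered at the mean. Costs lie in $[0,d]$. So with probability at least $\delta/(d+\delta)$, the realized average cost on $E$ is at most $\E[u\mid E]+\delta$. Condition on this event as well.

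\emph{The move is accepted.}
It lowers $\E[h\mid z]$ by at least $\E[\one_E(h-u)\mid z]-\delta$. At good points of $z$,
\[
\one_E(h-u)\ge\max\{h-g,0\}\ge\one_G(h-\bar g).
\]
At bad points, $\one_E(h-u)\ge-2d\ge\one_G(h-\bar g)-3d$. Moreover, $\E[\bar g\mid G]\le(1+\gamma)(V+13\kappa)+2\delta$. Since \eqref{eq:two} fails, the reduction is at least $\pi/d-2\delta-\theta/2-\delta=\theta$. This proves the claim.

The algorithm works in rounds. It tries moves at every pattern, starts a new round after any acceptance, and stops if a round has none. The number of rounds is at most $1+n(d+1)^td/\theta$. Use $e^{Ct\lambda}\log(2n)$ trials of each kind per pattern and round. By a union bound over rounds, with probability at least $2/3$ the final $h$ satisfies \eqref{eq:one} and \eqref{eq:two} for all such $z$ and $G$.

\medskip\noindent\textbf{Step 3: comparison with the optimum.}
Take an optimal partition into at most $M$ clusters. Refine each cluster for $t$ stages. At each stage, split every cell by the feature that most reduces its variance. A cell at stage $j$ is the intersection of its cluster with a pattern on at most $j$ features. The patterns belonging to one cluster and one stage are disjoint.

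Let $v_j$ and $f_j$ be the probability-weighted averages of $V$ and $F$ over the cells at stage $j$, so that $v_0=D(M)$. In a cell with covariance $\Sigma\ne0$, linear regression on a nonconstant feature $i$ removes variance $\|\Sigma e_i\|^2/\Sigma_{ii}$. For some $i$ this is at least $F^2/V$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:drop}
v_0(v_j-v_{j+1})\ge f_j^2 .
\end{equation}
Cells with conditional probability below $\pi$ within their pattern have total probability at most $M\pi=1/d^2$. They contribute at most $1/d$ to $\E h$. Averaging \eqref{eq:one} and \eqref{eq:two} over the other cells gives, for every $j\le t$,
\begin{equation}\label{eq:avg}
\E h-2/d\le(1+2/t)v_j,\qquad \E h-2/d\le(1+\gamma)(v_j+13f_j/\sqrt s),
\end{equation}
where the second inequality requires $s\ge1$.

If $v_0=0$, or if $s=0$ and hence $t<\lambda$, the first inequality with $j=0$ proves the lemma. Otherwise define
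\[
\alpha_j=\frac1{v_0}\left(\frac{\E h-2/d}{1+\gamma}-v_j\right).
\]
If $\alpha_0\le0$, we are done. If not, all $\alpha_j$ are positive, and \eqref{eq:avg} gives $\alpha_j\le2/t\le2/s$ and $f_j/v_0\ge\alpha_j\sqrt s/13$. By \eqref{eq:drop}, $\alpha_{j+1}\ge\alpha_j(1+s\alpha_j/169)$. Since $s\alpha_j/169\le1$,
\[
\frac1{\alpha_j}-\frac1{\alpha_{j+1}}\ge\frac s{338}.
\]
Summing over $j<t$ gives $\alpha_0\le338\gamma$. Hence $\E h\le(1+\gamma)(1+338\gamma)D(M)+2/d$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We may assume $M\le n$. Let $\lambda=\log(Md)+8$ and $\Lambda=\min\{\log n,K\}$. By the argument for Theorem~\ref{thm:main}(i), Algorithm~\ref{alg:convert} turns an anchored partition with variance $v$ and weight $W$ into a policy with naive risk at most
\begin{equation}\label{eq:conv}
v+d(\log W+2)^2/m^2 .
\end{equation}

First apply it to the partition into single instances, with $J_j=\emptyset$, $W=n$, and $m=K$. No risk exceeds $d$, so the resulting policy has
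\[
R^N(\sigma_1)\le d(\Lambda+2)^2/K^2.
\]
If $\Lambda\le\lambda$, return $\sigma_1$.

Otherwise let $t=\lceil\Lambda/\lambda\rceil\le2\Lambda/\lambda\le K/4$. Since $t\lambda\le2\log n$, Lemma~\ref{lem:cluster} runs in polynomial time. Convert its output with $m=\lceil K/2\rceil$. This gives a policy $\sigma_2$ with bandwidth at most $K$. By \eqref{eq:conv} and $K\le d$,
\[
R^N(\sigma_2)\le D(M)+\frac{C\lambda^3}{\Lambda^2}D(M)+\frac{Cd\lambda^2}{K^2}.
\]
Compute both naive risks and return the better policy. If $D(M)\ge d(\Lambda+2)^2/K^2$, then $R^N(\sigma_1)\le D(M)$. If not, the middle term above is at most $Cd\lambda^3/K^2$. This proves the first assertion.

For binary features, the signal of a policy with bandwidth $k$ is a summary with at most $M=\lfloor e^{2B}\rfloor$ values. Thus $D(M)\le R^S_*(k)$. Since $\log d\le B$ and $B\ge1$, we have $\log(2Md)\le4B$, which proves the second assertion.
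\end{proof}

\end{document}
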